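# Speed Limits for Unsupervised Learning with Annihilating Coulomb Charges

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast the Coulomb learning dynamics of Hochreiter and Obermayer aligns two distributions on $\mathbb R^d$. Both signs of the density difference $\rho$ move and cancel, and $\|\rho\|_\infty$ is known to be $O(1/t)$ in every dimension. We determine how much of this rate carries over to total variation and to the Wasserstein distance $W_1$. We consider bounded, compactly supported data and weak solutions which obey the $1/t$ bound and create no charges. Firstly we prove that the total variation is $O(t^{-1/d})$ for all $d\ge3$. Secondly we show that, as $d\to\infty$, the worst-case decay exponent is $1/d+\Theta(d^{-3/2})$ for total variation and $\Theta(d^{-3/2})$ for $W_1$. The lower bounds come from mirror-symmetric solutions, for example those starting from the uniform distributions on two halves of a ball. For these, the maximum norm is halved within the time $1/\|\rho_0\|_\infty$, whereas halving the distance between the means takes $\exp(\Theta(d^{3/2}))$ such time units.**

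## I. Introduction

Sample-based learning methods often match two distributions by gradient descent on a kernel distance. Hochreiter and Obermayer [8] proposed the Coulomb kernel for this purpose, and their proposal later led to Coulomb GANs [12]. They analyze the limit of infinitely many freely moving samples. The difference $\rho=p_y-p_x$ of the two densities then follows

$$\dot\rho=-\nabla\cdot(|\rho|\,\mathbf E),\qquad \nabla\cdot\mathbf E=\rho, \tag{1}$$

where $\mathbf E$ is the electric field of $\rho$. They show that $\|\rho\|_\infty$ decays like $1/t$, whatever the dimension.

However, a small maximum norm does not mean that two distributions on $\mathbb R^d$ are close. Charges of a single sign obey the same $1/t$ law, simply by spreading out. Alignment is measured by the total variation distance $\frac12\|\rho\|_1$, or by the Wasserstein distance

$$W_1=\sup\Big\{\int\varphi\rho\,dx:\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

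Eq. (1) is also the Chapman–Rubinstein–Schatzman vortex model [6]. Planar sign-changing solutions are studied in [1], [10]. For charges of one sign the $1/t$ bound appears in [9], [11], and solutions approach an expanding uniform ball [4], [11]. Bertozzi, Laurent and Léger [4] obtain the $L^1$ rate $t^{-1/2^{d-1}}$ for this approach, which is the closest earlier result known to us. Serfaty and Vázquez [11] list sign-changing solutions among their open problems. Recent work in machine learning [2], [5], [7] treats a different flow, in which the target is fixed. For the Coulomb kernel it gives exponential rates on compact spaces when the target density is bounded below.

So how far can the $1/t$ law be extended to distances which measure alignment? We show that for compactly supported data all charge cancels, at least at the rate $t^{-1/d}$. The same proof improves the exponent of [4] from $2^{1-d}$ to $1/d$. For large $d$ we then raise the exponent for cancellation to $1/d+cd^{-3/2}$, and we construct examples which decay no faster than $t^{-1/d-Cd^{-3/2}}$. In the Wasserstein distance the leading term is lost, because the surviving charges move apart almost as fast as they cancel. Only an exponent of order $d^{-3/2}$ remains.

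## II. Learning Dynamics and Moment Function

Let $d\ge3$ and $n=d-2$. The letters $c$, $C$, $d_0$ denote positive absolute constants, which may change from line to line. Let $\omega_d$ be the volume of the unit ball and let $d\mu=dx/\omega_d$. The field is

$$\mathbf E(x)=\frac1d\int\frac{x-y}{|x-y|^d}\,\rho(y)\,d\mu(y).$$

The initial value $\rho_0\neq0$ is bounded and vanishes for $|x|>R$. We put

$$t_0=\|\rho_0\|_\infty^{-1},\qquad T=1+t/t_0,\qquad A=\omega_dR^d\|\rho_0\|_\infty .$$

Jumps form where opposite charges meet, so we need weak solutions.

*Definition 1 (Solution):* A **solution** is a measurable family $\rho(t)$, $t\ge0$, with $\rho(0)=\rho_0$, whose supports are bounded on bounded time intervals. For all $t_1\le t_2$ and $\varphi\in C^2(\mathbb R^d)$ it satisfies:

- (S1) $\big[\int\varphi\rho\,dx\big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\int|\rho|\,\mathbf E\cdot\nabla\varphi\,dx\,dt$.
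- (S2) $\big[\int\varphi|\rho|\,dx\big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\int\rho\,\mathbf E\cdot\nabla\varphi\,dx\,dt$ if $\varphi\ge0$.
- (S3) $\|\rho(t)\|_\infty\le1/(t+t_0)$.

The solution is **neutral** if $\int\rho_0\,dx=0$.

Condition (S1) is eq. (1), condition (S2) says that charges may cancel but are never created, and (S3) is the bound of [8]. Our upper bounds hold for every solution, and we construct the solutions needed for the lower bounds. Uniqueness is neither used nor claimed.

We call a compactly supported function $u$ with $|u|\le1$ **admissible**. By (S3), $u=(t+t_0)\rho(t)$ is admissible. We write $x=v^{1/d}\theta$ with $|\theta|=1$. Then $d\mu=dv\,d\sigma$, where $\sigma$ is the uniform probability measure on the sphere. Define

$$q=\int u\,d\mu,\qquad M=\int|u|\,d\mu,\qquad J=\int v\,|u|\,d\mu,$$

$$Q=\frac12\iint\kappa(x,y)\,u(x)u(y)\,d\mu\,d\mu,\qquad \kappa(x,y)=\frac{(|x|^nx-|y|^ny)\cdot(x-y)}{|x-y|^d}.$$

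We will call $I(t)=J(\rho(t))$ the **moment function**. Taking $\varphi=|x|^d$ in (S2) and symmetrizing gives

$$I(t_2)-I(t_1)\le\int_{t_1}^{t_2}Q(\rho(t))\,dt. \tag{2}$$

In the plane $\kappa\equiv1$, and this is the classical second-moment calculation. For $d\ge3$ we have to estimate $Q$.

### A. Rays and Angles

For $a\ge0$, $v>0$ and $|f|\le1$, a check of the cases $v<a$ and $v\ge a$ gives

$$v|f|-af+(a-v)_+\ \ge\ |v-a|\,\big|f-1_{v<a}\big| . \tag{3}$$

Integrating, we obtain a form of the bathtub principle. If $|f(v)|\le1$ and $a=\int_0^\infty f\,dv$, then

$$\int_0^\infty v|f|\,dv-\frac{a^2}2\ \ge\ \int_0^\infty\big|v-|a|\big|\,\big|f-\operatorname{sign}(a)1_{v<|a|}\big|\,dv\ \ge0 . \tag{4}$$

Applied to the spherical average of $|u|$, this shows that $M^2\le2J$.

Next we write

$$\kappa=\frac{|x|^n+|y|^n}{2|x-y|^n}+\frac{(|x|^n-|y|^n)(|x|^2-|y|^2)}{2|x-y|^d}. \tag{5}$$

Let $|x|/|y|=e^s$, let $\alpha$ be the angle between $x$ and $y$, and put $H_s=2\cosh s-2\cos\alpha$. Then $\kappa$ equals

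$$\kappa_s(\alpha)=\cosh\tfrac{ns}2\;H_s^{-n/2}+2\sinh\tfrac{ns}2\,\sinh s\;H_s^{-d/2},$$

which is positive and decreasing in $\alpha$. Let $S_s$ be the operator on $L^2(\sigma)$ with kernel $\kappa_s$. The inner product and norm of this space are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

We have $S_s1=1$ for $s\ne0$. Indeed, by Gauss's law the average of $|x|^nx\cdot(x-y)/|x-y|^d$ over the direction of $x$ is $1$ if $|y|<|x|$ and $0$ if $|y|>|x|$.

The operator $S_0$ has kernel $|\theta-\theta'|^{-n}$. Its eigenvalue on a spherical harmonic $f$ of degree $\ell$ is

$$\lambda_\ell=\frac n{2\ell+n},\qquad\text{so that}\quad \lambda_0=1,\quad\lambda_1=1-\frac2d,\quad\lambda_2=1-\frac4{d+2}.$$

This is classical: the surface charge $(2\ell+n)f$ has potential $|x|^\ell f$ inside the sphere and $|x|^{-\ell-n}f$ outside.

Thus $\kappa_s\,d\sigma\,d\sigma$ is the law of a random pair $(\theta,\theta')$. Let $G_s$ be the distribution function of its angle, and let $\mathbb E$ denote expectation for $s=0$. Then

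$$G_0'(\alpha)=c_d\cos^n(\alpha/2),\qquad c\sqrt d\le c_d\le C\sqrt d . \tag{6}$$

Put $Y=\sqrt d\,\theta_1$ and $Y'=\sqrt d\,\theta_1'$. The variable $Y$ has unit variance. Its density and each of its moments are bounded uniformly in $d$. By rotation invariance, given $\alpha$ we may write

$$Y=r\cos(\psi+\alpha/2),\qquad Y'=r\cos(\psi-\alpha/2). \tag{7}$$

Here $Z=(r\cos\psi,r\sin\psi)$ is $\sqrt d$ times the first two coordinates of a uniform point on the sphere. It has density $\frac n{2\pi d}(1-r^2/d)^{(n-2)/2}$. In particular $\psi$ is uniform and independent of $r$, $\mathbb Er^2=2$, and $\Pr(r>y)=(1-y^2/d)^{n/2}$ for $0\le y\le\sqrt d$.

*Lemma 1 (Comparison of radii):*

(A) If $f,h$ are bounded nondecreasing functions of $Y$, then $\langle f,(S_0-S_s)h\rangle\ge0$.

(B) If $d\ge d_0$, $1\le d|s|\le2$ and $\chi=\operatorname{sign}(Y-y_0)$ with $|y_0|\le1$, then $\langle\chi,(S_0-S_s)\chi\rangle\ge cd^{-1/2}$.

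**Proof.** (A) We may assume $s>0$. The quantity $w=H_0/H_s\in(0,1)$ increases with $\alpha$, and

$$\frac{\kappa_s}{\kappa_0}=w^{n/2}\Big(\cosh\tfrac{ns}2+\sinh\tfrac{ns}2\,\coth\tfrac s2\;(1-w)\Big). \tag{8}$$

The right side is log-concave on $(0,1]$ and exceeds $1$ at $w=1$. The set where it is at least $1$ is therefore an interval ending at $w=1$. Both kernels have mean one, so $\kappa_s-\kappa_0$ changes sign once, from negative to positive. Hence $G_s\le G_0$.

The symmetric operator $S_0-S_s$ annihilates constants. By the layer-cake formula it suffices to treat indicators of half-lines. Given $r$ and $\alpha$, the events $\{Y>y\}$ and $\{Y'>y'\}$ are arcs in $\psi$ whose centers are $\alpha$ apart. Their overlap is nonincreasing in $\alpha$, and (A) follows from $G_s\le G_0$.

(B) Let $p(\alpha)$ be the probability, given $\alpha$, that $y_0$ separates $Y$ and $Y'$. By eq. (7), $p(\alpha)=\frac1\pi\mathbb E\min(\alpha,L)$, where $L=2\arccos\min(1,|y_0|/r)$ and the average is over $r$. For $\alpha\le\pi/2$ this gives

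$$p'(\alpha)=\tfrac1\pi\Pr\big(r\cos(\alpha/2)>|y_0|\big)\ge\tfrac1\pi(1-2/d)^{n/2}\ge\tfrac1{e\pi}.$$

Let $z=n(1-w)$. For $1\le ds\le2$, the ratio (8) is at most $2(1+z)e^{-z/2}$, and $z\ge n/(1+d^2\alpha^2)$. If $\alpha\le\frac14d^{-1/2}$ and $d\ge d_0$, then $z\ge10$, so $\kappa_s\le\kappa_0/2$. On this range $G_0-G_s\ge G_0/2\ge c\sqrt d\,\alpha$ by eq. (6). Since $p'\ge0$ everywhere,

$$\langle\chi,(S_0-S_s)\chi\rangle=2\int_0^\pi p'\,(G_0-G_s)\,d\alpha\ge cd^{-1/2}.\qquad\blacksquare$$

### B. The Moment Inequality

For a bounded function $f$ on the sphere, let $f^*$ be the nondecreasing function of $Y$ with the same distribution. We use the rearrangement theorem of Baernstein and Taylor [3]: if the kernel of $S$ is a bounded nonincreasing function of the angle, then $\langle f,Sh\rangle\le\langle f^*,Sh^*\rangle$.

*Theorem 1 (Moment inequality):* For $d\ge3$ and every admissible $u$,

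$$X:=\Big(1-\frac2d\Big)J+\frac{q^2}d-Q\ \ge\ 0 .$$

**Proof.** Put $u_v(\theta)=u(v^{1/d}\theta)$ and $m=\int_0^\infty u_v^*\,dv$. With $s=\frac1d\log(v/v')$, the rearrangement theorem gives

$$Q=\frac12\iint\langle u_v,S_su_{v'}\rangle\,dv\,dv'\ \le\ \frac12\langle m,S_0m\rangle-X_1, \tag{9}$$

where

$$X_1=\frac12\iint\langle u_v^*,(S_0-S_s)u_{v'}^*\rangle\,dv\,dv' .$$

The integrand of $X_1$ is nonnegative by Lemma 1(A). Now

$$X=\Big[\tfrac12\langle m,S_0m\rangle-Q\Big]+X_2+X_3, \tag{10}$$

$$X_2=\tfrac12\Big(\lambda_1\|m\|^2+\tfrac2dq^2-\langle m,S_0m\rangle\Big),\qquad X_3=\lambda_1\Big(J-\tfrac12\|m\|^2\Big).$$

The function $m$ has mean $q$, and $\lambda_\ell\le\lambda_1$ for $\ell\ge1$. Hence $X_2\ge0$. Rearrangement preserves $J$, so eq. (4) on each ray gives $X_3\ge0$. ■

Indicators of centered balls give equality. We will call $X$ the **excess**. It is at least as large as each of $X_1$, $X_2$ and $X_3$.

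The proof also describes functions with small excess. A dilation of space by the factor $L$ preserves admissibility and multiplies $q^2$, $M^2$, $J$, $Q$ and $X$ by $L^{2d}$. So let $q=0$ and normalize $J=\frac12$. Then $m$ is nondecreasing and $\|m\|\le1$. We can write

$$m=aY+g,\qquad 0\le a\le1,$$

where $g$ contains only harmonics of degree $\ell\ge2$. For these degrees, $\lambda_1-\lambda_\ell\ge\frac16(1-\lambda_\ell)$ and $1-\lambda_\ell\ge4/(d+2)$. Also $\mathbb E(g(\theta)-g(\theta'))^2=2\langle g,(1-S_0)g\rangle$. From $X_2,X_3\le X$ we obtain

$$\mathbb E\big(g(\theta)-g(\theta')\big)^2\le CX,\qquad \|g\|^2+(1-a^2)\le CdX . \tag{11}$$

## III. Convergence Properties

Let $\bar\rho(t)$ equal $\pm1/(t+t_0)$ on a ball centered at the origin and zero elsewhere. The sign and radius are chosen so that $\int\bar\rho=\int\rho_0$. For neutral data $\bar\rho=0$.

*Theorem 2 (Convergence in every dimension):* For $d\ge3$, every solution satisfies

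$$\|\rho(t)-\bar\rho(t)\|_1\le2A\,T^{-1/d}.$$

**Proof.** By (S1), $q_0=\int\rho\,d\mu$ is constant. Replacing $\rho$ by $-\rho$ if necessary, we assume $q_0\ge0$. Theorem 1 for $u=(t+t_0)\rho$ gives

$$Q(\rho)\le\Big(1-\frac2d\Big)\frac I{t+t_0}+\frac{q_0^2}d .$$

By eq. (2), the function $K=I-\frac12q_0^2(t+t_0)$ therefore satisfies

$$K(t)\le K(0)+\Big(1-\frac2d\Big)\int_0^t\frac{K(t')}{t'+t_0}\,dt'.$$

Gronwall's lemma yields $K(t)\le K(0)T^{1-2/d}$, and $K(0)\le R^{2d}/(2t_0)$.

Now integrate eq. (3) against $\mu$ with $a=q$ and $f=u$. For $h=|u-1_{v<q}|$ we get

$$(t+t_0)K=J-\frac{q^2}2\ge\int|v-q|\,h\,d\mu\ge\frac18\Big(\int h\,d\mu\Big)^2 .$$

The last step uses $0\le h\le2$ and $\mu(|v-q|<y)\le2y$. Since $\|\rho-\bar\rho\|_1=\omega_d(t+t_0)^{-1}\int h\,d\mu$, the claim follows. ■

For nonzero total charge and a prescribed center, the exponent $1/d$ is optimal, as a translate of $\bar\rho$ shows. In learning, however, $\rho$ is neutral and must change sign. The next lemma shows that the sign change produces a small gain.

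*Lemma 2 (Gain from neutrality):* If $d\ge d_0$ and $u$ is admissible with $q=0$, then $X\ge cd^{-3/2}J$.

**Proof.** Normalize $J=\frac12$ and suppose that $X\le\epsilon d^{-3/2}$. We will choose a small absolute constant $\delta\le\frac16$ and then a much smaller $\epsilon$. The constants $c,C$ below depend on neither. Put $h=\delta d^{-1/2}$.

By eq. (11), $a\ge\frac12$ and $\|g\|^2\le C\epsilon$. Regard $m$ as a function of $Y$. We have $m(\frac12)>0$, since otherwise $|g|\ge\frac18$ on $\{\frac14<Y<\frac12\}$, a set of measure at least $c$. Likewise $m(-\frac12)<0$. So there is $y_0$ with $|y_0|\le\frac12$ such that $m\le0$ to its left and $m\ge0$ to its right.

*Step 1: $m$ leaves zero quickly.* Suppose that $m(y_0+3h)<h/4$. On the event

$$y_0<Y<y_0+h,\qquad y_0+2h<Y'<y_0+3h$$

we have $m(Y')-m(Y)<h/4$ and $a(Y'-Y)\ge h/2$. Hence $|g(Y)-g(Y')|\ge h/4$ there.

By eq. (6), $\alpha\in[d^{-1/2},2d^{-1/2}]$ has probability at least $c$. For such $\alpha$, eq. (7) maps the event to a set of values of $Z$ which lies in $[-2,2]^2$ and has area $h^2/\sin\alpha$. The density of $Z$ is at least $c$ on that square. The event therefore has probability at least $c\sqrt d\,h^2$, and

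$$\mathbb E\big(g(Y)-g(Y')\big)^2\ge c\,\delta^4d^{-3/2}.$$

This contradicts eq. (11) if $\epsilon/\delta^4$ is small. The same argument applies to the left of $y_0$. Thus $|m|\ge h/4$ whenever $|Y-y_0|\ge3h$.

*Step 2: the inner shells are close to a sign function.* Let $\chi=\operatorname{sign}(Y-y_0)$ and $v_0=h/8$. On each ray with $|Y-y_0|\ge3h$, eq. (4) gives

$$v_0\int_0^{v_0}|u_v^*-\chi|\,dv\le\int_0^\infty v|u_v^*|\,dv-\frac{m^2}2 .$$

The right side is nonnegative on all rays, and its integral over the sphere is $X_3/\lambda_1\le3X$. The rays with $|Y-y_0|<3h$ have measure at most $Ch$. Therefore

$$\frac1{v_0}\int_0^{v_0}\|u_v^*-\chi\|_{L^1(\sigma)}\,dv\le Ch+\frac{CX}{h^2}\le C\Big(\delta+\frac\epsilon{\delta^2}\Big)d^{-1/2}.$$

*Step 3: these shells contribute to $X_1$.* Restrict the integral $X_1$ to the square $(0,v_0)^2$. Replacing $u_v^*$ and $u_{v'}^*$ by $\chi$ changes the integrand by at most $2\|u_v^*-\chi\|_{L^1(\sigma)}+2\|u_{v'}^*-\chi\|_{L^1(\sigma)}$. A fixed fraction of the square satisfies $1\le|\log(v/v')|\le2$. Both parts of Lemma 1 now give

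$$X\ge X_1\ge v_0^2\,d^{-1/2}\Big(c-C\delta-\frac{C\epsilon}{\delta^2}\Big).$$

Choose $\delta$ and then $\epsilon$ so small that the bracket is at least $c/2$. Then $X\ge c\,\delta^2d^{-3/2}/128$, which is a contradiction for small $\epsilon$. ■

*Theorem 3 (Speed of alignment):* Every neutral solution satisfies

$$\|\rho(t)\|_1\le A\,T^{-\gamma},\qquad W_1(t)\le AR\;T^{-\gamma+(1-\gamma)/d}.$$

Here one can take $\gamma=1/d$ for all $d\ge3$, and $\gamma=1/d+cd^{-3/2}$ for $d\ge d_0$.

**Proof.** Theorem 1 or Lemma 2 gives $Q(u)\le(1-2\gamma)J(u)$. By eq. (2) and Gronwall's lemma,

$$I(t)\le I(0)\,T^{1-2\gamma},\qquad I(0)\le R^{2d}/(2t_0). \tag{12}$$

The inequality $M^2\le2J$ reads $(\int|\rho|\,d\mu)^2\le2I/(t+t_0)$, which proves the first bound. The second follows from Hölder's inequality:

$$W_1\le\int|x|\,|\rho|\,dx\le\omega_d\Big(\int|\rho|\,d\mu\Big)^{1-1/d}I^{1/d}.\qquad\blacksquare$$

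The dynamics therefore aligns the distributions in both distances. The exponent for $W_1$ is at least $1/d^2$ in every dimension and at least $cd^{-3/2}$ in high dimension. The next section shows that this order cannot be improved.

## IV. Examples: Mirror-Image Distributions

*Definition 2 (Mirror symmetry):* A **mirror function** is odd in $x_1$ and nonnegative for $x_1>0$. A **mirror solution** is a solution which is a mirror function at all times.

Mirror solutions are neutral, and for them

$$W_1=\int x_1\rho\,dx .$$

The test function $x_1$ gives one inequality, and transport by reflection gives the other. Thus $W_1$ is exactly the distance between the means of the two distributions.

### A. Existence

*Lemma 3 (Existence):* Every bounded, compactly supported mirror function $\rho_0\ne0$ is the initial value of a mirror solution.

**Proof.** We use the standard method of vanishing viscosity. Add $\nu\Delta\rho$, with $0<\nu\le1$, to the right side of eq. (1). The map $\rho\mapsto|\rho|\mathbf E$ is locally Lipschitz on $L^1\cap L^\infty$. Duhamel's formula therefore gives a unique local solution, and its gradient is square integrable in space and time. It satisfies

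$$\dot\rho+\operatorname{sign}(\rho)\,\mathbf E\cdot\nabla\rho+|\rho|\rho=\nu\Delta\rho .$$

Comparison with $\pm1/(t+t_0)$ gives (S3). Kato's inequality gives

$$\partial_t|\rho|+\nabla\cdot(\rho\mathbf E)\le\nu\Delta|\rho| . \tag{13}$$

So $\|\rho\|_1$ does not increase, the solution is global, and $|\mathbf E|\le V$ with $V$ independent of $t$ and $\nu$. By uniqueness the solution stays odd in $x_1$. By the maximum principle in the half-space it stays nonnegative for $x_1>0$. For $k\in\mathbb R^d$, eq. (13) yields the tail bound

$$\int e^{k\cdot x}|\rho(t)|\,dx\le e^{(|k|V+\nu|k|^2)t}\int e^{k\cdot x}|\rho_0|\,dx .$$

By the Arzelà–Ascoli theorem, there is a sequence $\nu\to0$ along which $\rho^\nu(t)$ converges weak-\* for every $t$. The fields then converge pointwise and boundedly. Because $|\rho^\nu|=\operatorname{sign}(x_1)\rho^\nu$, the absolute values converge weak-\* to the absolute value of the limit. Hence (S1)–(S3) pass to the limit. Letting $|k|\to\infty$ in the limiting tail bound confines the support to $|x|\le R+Vt$. ■

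### B. Shape and Attraction

For an admissible mirror function $u\ne0$, with positive and negative parts $u_\pm$, define

$$P=\int x_1u\,d\mu,\qquad \Gamma=\iint u_+(x)\,u_-(y)\,\frac{x_1-y_1}{|x-y|^d}\,d\mu\,d\mu\ \ge0 .$$

We will call $\Gamma$ the **attraction**. A dilation by $L$ multiplies $P$ and $\Gamma$ by $L^{d+1}$. With $b=\frac{d+1}{2d}$, the ratios

$$D=\sqrt d\,P/J^b,\qquad \xi=X/J$$

are therefore invariant under dilations.

*Lemma 4 (Shape):* There are absolute constants $\eta,c_1>0$ with the following properties.

(A) $D\le C(M^2/J)^{1/8}$. In particular $D\le C$.

(B) If $M^2\ge J/2$, then $D\ge2\eta$.

(C) If $D<2\eta$, then $\xi>c_1/d$.

**Proof.** We have $\sqrt d\,P=\int|Y|\,v^{1/d}|u|\,d\mu$. On each ray put $\bar m=\int|u|\,dv$ and $j=\int v|u|\,dv$, so that $\bar m^2\le2j$.

(A) Hölder's inequality on the ray gives

$$\int v^{1/d}|u|\,dv\le\bar m^{1-1/d}j^{1/d}\le2\,\bar m^{1/4}j^{\,b-1/8}.$$

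Since $\frac15+\frac14+(b-\frac18)\le1$, Hölder's inequality on the sphere gives $\sqrt d\,P\le2\|Y\|_{L^5(\sigma)}M^{1/4}J^{b-1/8}$.

(B) Normalize $J=\frac12$. Then $M\ge\frac12$ and $\|\bar m\|\le1$. The mass of $|u|$ in $\{|Y|<\delta\}$ is at most $C\sqrt\delta$, by the Cauchy–Schwarz inequality. Its mass in $\{v<\delta\}$ is at most $\delta$. For a small absolute $\delta$, a mass of at least $\frac14$ remains, and on it $|Y|v^{1/d}\ge\delta^2$.

(C) Normalize $J=\frac12$ and let $\xi\le c_1/d$. From $\mathbb EY^2=1$ and $\mathbb EY^4\le3$ we get $\mathbb E|Y|\ge1/\sqrt3$. For small $c_1$, eq. (11) gives

$$M\ge\int|m|\,d\sigma\ge a/\sqrt3-\|g\|\ge\tfrac12 .$$

So $D\ge2\eta$ by (B). ■

The next lemma shows that a strong attraction requires a large excess.

*Lemma 5 (Attraction):* For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that for $d\ge C_\delta$

$$\Gamma\le\sqrt d\,J^b\big(\delta\,\xi+C_\delta\,d^{-3/2}\big).$$

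**Proof.** Normalize $J=\frac12$ and put $N=\iint\kappa\,u_+(x)u_-(y)\,d\mu\,d\mu$.

*Step 1: $N\le C(X+d^{-3/2})$.* Each $u_v^*$ has the sign of $Y$ or vanishes. Hence $m_\pm=\int(u_v^*)_\pm\,dv$, and eq. (9) applied to $u_\pm$ gives $Q(u_\pm)\le\frac12\langle m_\pm,S_0m_\pm\rangle$. Since $N=Q(u_+)+Q(u_-)-Q(u)$, eq. (10) yields

$$N\le\tfrac12\langle m,S_0m\rangle-Q(u)+\langle m_+,S_0m_-\rangle\le X+\langle m_+,S_0m_-\rangle .$$

Using $m=aY+g$ and eq. (11), we find

$$\langle m_+,S_0m_-\rangle\le\tfrac14\mathbb E\big[(m(Y)-m(Y'))^2\,1_{Y>0>Y'}\big]\le\tfrac12\mathbb E\big[(Y-Y')^2\,1_{Y>0>Y'}\big]+CX .$$

By eq. (7), $|Y-Y'|\le r\alpha$. Given $r$ and $\alpha$, the event $Y>0>Y'$ has probability $\alpha/2\pi$. The last expectation is therefore at most $\mathbb E\alpha^3/\pi$, which is at most $Cd^{-3/2}$ by eq. (6).

*Step 2: $\Gamma\le\Lambda N+C/(\Lambda\sqrt d)$ for $\Lambda\ge1$ and $d\ge5$.* Let $z=x-y$ and $p=(x+y)/2=(p_1,p_\perp)$. By eq. (5) and convexity,

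$$\kappa\ge\big(|p|^2+|z|^2/4\big)^{n/2}\,|z|^{-n}.$$

The pairs with $z_1/|z|^d\le\Lambda\kappa$ contribute at most $\Lambda N$ to $\Gamma$. All other pairs with $x_1>0>y_1$ satisfy

$$|p_1|<\frac{z_1}2,\qquad |p_\perp|^2+\frac{|z|^2}4<L^2,\qquad\text{where } L^n=\frac{z_1}{\Lambda|z|^2}.$$

For these we use $u_\pm\le1$, integrate over $p$, and write $z=l\zeta$ with $|\zeta|=1$. Their contribution is at most

$$\frac{d\,\omega_{d-1}}{\omega_d}\int_{\zeta_1>0}\zeta_1^2\int_0^\infty\Big(L^2-\frac{l^2}4\Big)_+^{(d-1)/2}\,l\,dl\;d\sigma(\zeta).$$

Substitute $w=l/L$ and put $\beta=2/(d-1)$. Then

$$L^{d-1}=\frac{\zeta_1}{\Lambda w},\qquad l^2=w^{2-\beta}\Big(\frac{\zeta_1}\Lambda\Big)^\beta,\qquad l\,dl\le w^{1-\beta}dw .$$

The inner integral is thus at most

$$\frac{\zeta_1}\Lambda\int_0^2w^{-\beta}e^{-(d-1)w^2/8}\,dw\le\frac{C\zeta_1}{\Lambda\sqrt d}.$$

Step 2 follows from $\omega_{d-1}/\omega_d\le C\sqrt d$ and $\int|\zeta_1|^3d\sigma\le Cd^{-3/2}$.

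Finally, take $\Lambda=c\,\delta\sqrt d$ with a small absolute $c$ and combine the two steps. ■

### C. Slow Convergence

*Theorem 4 (Lower bounds):* Let $d\ge d_0$, and let $\rho_0$ be a mirror function with $\|\rho_0\|_1\ge A/2$. Then every mirror solution satisfies, for all $t\ge0$,

$$\frac34\,T^{-Cd^{-3/2}}\ \le\ \frac{W_1(t)}{W_1(0)}\ \le\ C\,T^{-cd^{-3/2}}, \tag{14}$$

$$c\,T^{-1/d-Cd^{-3/2}}\ \le\ \frac{\|\rho(t)\|_1}{\|\rho_0\|_1}\ \le\ 2\,T^{-1/d-cd^{-3/2}}. \tag{15}$$

**Proof.** Put $\tau=\log T$, and evaluate $M$, $J$, $P$, $\Gamma$, $D$ and $\xi$ at $u=(t+t_0)\rho(t)$. Initially $M\ge R^d/2$ and $J\le R^{2d}/2$. So $D(0)\ge2\eta$ by Lemma 4(B).

By (S1), $\rho$ is weakly continuous in time. Since $|\rho|=\operatorname{sign}(x_1)\rho$, the function $I$ is continuous. It has locally bounded variation by eq. (2). Let $[0,\tau_*)$ be the maximal interval on which $\rho\ne0$ and $D>\eta$.

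Take $\varphi=x_1$ in (S1). The force of each sign on itself vanishes by antisymmetry, so only the attraction remains. Together with eq. (2), this gives on $[0,\tau_*)$

$$\frac{d\log W_1}{d\tau}=-\phi,\qquad \phi:=\frac{2\Gamma}{d\cdot P},\qquad \frac{d\log I}{d\tau}\le1-\frac2d-\xi .$$

The differential inequalities here and below hold in the sense of measures. Now $D$ is a constant multiple of $T^{1-b}W_1/I^b$. Therefore

$$\frac{d\log D}{d\tau}\ge\frac1{d^2}+b\,\xi-\phi\ge\frac\xi2-\phi .$$

Let $\epsilon\le\frac14$ be an absolute constant, to be fixed below. Since $D>\eta$, Lemma 5 with $\delta=\epsilon\eta/2$ gives

$$\phi\le\epsilon\,\xi+C_\epsilon d^{-3/2},\qquad\text{and hence}\qquad \frac{d\log D}{d\tau}\ge\frac\xi4-C_\epsilon d^{-3/2}. \tag{16}$$

Whenever $D<2\eta$ we have $\xi>c_1/d$, by Lemma 4(C). For $d\ge d_0$ the last expression in eq. (16) is then positive. So the continuous function $D$ cannot fall below $2\eta$.

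Next we integrate eq. (16) and use $2\eta\le D\le C$. This gives

$$\int_0^\tau\xi\le4\log\frac C\eta+4C_\epsilon d^{-3/2}\tau,\qquad \int_0^\tau\phi\le4\epsilon\log\frac C\eta+2C_\epsilon d^{-3/2}\tau .$$

The constants $C$ and $\eta$ come from Lemma 4 and do not depend on $\epsilon$. We fix $\epsilon$ so that $4\epsilon\log(C/\eta)\le\log\frac43$. This proves the lower bound in eq. (14) on $[0,\tau_*)$. If $\tau_*$ were finite, continuity would give $W_1>0$ and $D\ge2\eta$ at $\tau_*$, contradicting maximality. Hence $\tau_*=\infty$.

With $\gamma=1/d+cd^{-3/2}$, eq. (12) gives the upper bound in eq. (14):

$$\frac{W_1(t)}{W_1(0)}=\frac{D(t)}{D(0)}\,T^{b-1}\Big(\frac{I(t)}{I(0)}\Big)^b\le C\,T^{1/d-(1+1/d)\gamma}\le C\,T^{-cd^{-3/2}}.$$

By Lemma 4(A) and $2\eta\le D\le C$, the quantities $M$, $J^{1/2}$ and $(\sqrt d\,P)^{d/(d+1)}$ agree up to absolute factors at all times. Therefore

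$$T\,\frac{\|\rho(t)\|_1}{\|\rho_0\|_1}\ge c\,\Big(T\,\frac{W_1(t)}{W_1(0)}\Big)^{d/(d+1)} .$$

With eq. (14), this gives the lower bound in eq. (15). The upper bound is Theorem 3. ■

For a concrete example, let $p_y$ and $p_x$ be uniform on the halves $x_1>0$ and $x_1<0$ of the unit ball. Then $\|\rho_0\|_1=A$, so Theorem 4 applies. It also applies to smooth mirror-symmetric cutoffs of this example.

*Corollary 1 (Optimal exponents):* Let $\gamma_{TV}(d)$ be the supremum of all $\gamma$ such that every neutral solution has $\|\rho(t)\|_1=O(t^{-\gamma})$. Define $\gamma_W(d)$ in the same way for $W_1$. As $d\to\infty$,

$$\gamma_{TV}(d)=\frac1d+\Theta(d^{-3/2}),\qquad \gamma_W(d)=\Theta(d^{-3/2}).$$

The same holds if only smooth initial values are allowed. For the solutions of Theorem 4, the distance between the means is first halved at time $t_0\exp(\Theta(d^{3/2}))$.

**Proof.** Theorem 3 bounds the exponents from below. Lemma 3 and Theorem 4 bound them from above. The halving time follows from eq. (14). ■

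A time-dependent learning rate changes the clock but not the trajectory, so one consequence holds for every schedule. In these examples, by the time the distance between the means has been halved, the maximum norm of $\rho$ has already fallen by a factor of at least $\exp(cd^{3/2})$.

We have not computed $c$, $C$ or $d_0$. In a fixed small dimension, such as $d=3$, we prove only $\gamma_{TV}\ge1/d$ and $\gamma_W\ge1/d^2$, and the exact exponents remain open. All results concern eq. (1) on $\mathbb R^d$. They do not cover finite samples or the flow with a fixed target.
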